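# Entanglement-assisted compound channels: how many uses does an informed sender need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With free entanglement, a sender who knows which member of a compound quantum channel is in use achieves the same capacity as if the receiver knew it too. We ask how many channel uses this takes. For classical inputs, a number that depends only on the output dimension suffices. For quantum inputs of dimension $d_A$, any fixed output dimension of at least two, and a small fixed rate loss, the worst case is $\Theta(d_A^2)$, even with quantum feedback. We construct compounds of $N$ channels, with output dimension independent of $N$, where an informed receiver obtains $n$ qubits from $n\ge\log N$ uses while an informed sender can deliver only $n-\frac12\log N+O(1)$. For channels that are polynomials in typical $d$-dimensional unitaries, we find the exact informed-sender rate for $1\ll n\ll d/\log^2d$. It is the entanglement-assisted capacity of a limiting channel on the free group, which we evaluate in an example.

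## I. Introduction

A classical compound channel whose sender knows the channel in use has the capacity of its worst member [1]. Berta, Gharibyan and Walter [2] proved the same for entanglement-assisted communication over a finite-dimensional compound quantum channel $\Pi=\{\mathcal N^i_{A\to B}\}_{i\in I}$:

$$Q_{E,IS}(\Pi)=\inf_iQ_E(\mathcal N^i).\tag{1}$$

Here $Q_E(\mathcal N)=\frac12\max_\rho I(R:B)_{\mathcal N(\rho)}$ is the entanglement-assisted quantum capacity [3]. They also showed that informing only the receiver does not raise the capacity. Asymptotically, then, it never matters what the receiver knows.

One explanation of (1) is that the sender can describe the channel in a preamble. For a classical channel with few outputs, the description is short however large the input alphabet is, because she needs only a few input letters. A quantum sender can likewise choose her subspace and her basis. But the receiver holds the other half of the entanglement, and he has to know what to do with it. Does the size of the *input* therefore affect how soon (1) sets in?

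We show that it does. With a single output qubit, an informed sender may need on the order of $d_A^2$ channel uses, enough to describe the whole channel to constant precision. Below this scale the roles of the two parties can be reversed: an informed receiver gets a perfect qubit from every use, while an informed sender achieves almost nothing. For a class of random channels we determine exactly what she can achieve, in a range of blocklengths that grows with the dimension.

*Prior work.* The uninformed capacity was also found in [4]. The one-shot bounds in [2], [5] carry penalties that grow with the number $N$ of channels, and [5] observes that a loss of order $\log N$ is unavoidable in general. Our examples show that it remains unavoidable with an informed sender and a bounded output, where classically it does not grow with $N$. Universal assisted codes are constructed in [6], and the second-order expansion for a known channel is given in [7]. To our knowledge, the dependence of (1) on the input dimension has not been studied. Free limits of random channels are familiar from the additivity problem; see [8] and the references there. Our main example is a variant of the retrocorrectable channels of [9].

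*Techniques.* Our codes use position-based decoding [10] and universal tests from Schur–Weyl duality, as in [11], [12], with the dimensions tracked. The new work lies mainly in the converses. We compare the protocol with one that uses a replacer channel [13] and apply a Rényi chain rule [14]. This reduces the problem to a single use, in which the receiver has limited information about the index. We bound that problem with the pretty good recovery map [15] and Pisier's separated families of unitaries [16], or with strong convergence of random unitaries [17].

## II. Overview of results

An entanglement transmission code uses the channel $n$ times and transmits half of a maximally entangled state of Schmidt rank $M_0$, with fidelity at least $1-\delta$ for every $i\in I$. Throughout, $0<\delta<1$. The parties may share any finite-dimensional state that does not depend on $i$. This is more generous than [2], where the shared state is maximally entangled.

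We write $q_U$, $q_{IR}$ and $q_{IS}$, with arguments $(\Pi,n,\delta)$, for the largest $\log M_0$ when neither party, only the receiver, or only the sender knows $i$. For $q_{IS,F}$, the sender knows $i$ and the receiver may also send her unlimited quantum feedback after each use. Thus $q_U\le q_{IS}\le q_{IS,F}$.

*a) Blocklength threshold.* Our first result says when (1) holds uniformly over compounds of given dimensions.

**Theorem 1.**

(a) *For $\Delta>0$ there is $C=C(\Delta,\delta)$ such that every compound satisfies*

$$q_{IS}(\Pi,n,\delta)\ge n\,(Q_{E,IS}(\Pi)-\Delta)\tag{2}$$

*for all $n\ge Cd_A^2d_B^2$. For classical-quantum channels, $n\ge Cd_B^6$ also suffices, whatever $d_A$ is.*

(b) *There are absolute constants $c,\Delta_0>0$ with the following property. For every $d_B\ge2$ and $d_A\ge d_0(\delta)$, there are a finite compound with these dimensions and an $n\ge cd_A^2$ such that*

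$$q_{IS,F}(\Pi,n,\delta)<n\,(Q_{E,IS}(\Pi)-\Delta_0).$$

The idea behind (b) is that, for suitable compounds, a receiver can be strongly correlated with the next output only if he can identify the channel. He learns at most two bits about the channel per use, and there are $2^{\Omega(d_A^2)}$ candidates.

*b) Finite compounds.* The effect can consume almost the whole capacity. Let $P_a$, $a\in\mathbb F_2^2$, be the Pauli matrices, and let $|\beta_a\rangle=(P_a\otimes1)|\Phi^+\rangle$ be the Bell basis. Given unitaries $U_{y,a}$ on $\mathbb C^d$, with $y=1,\dots,k$, set $A=\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^d$ and

$$W_y=\sum_a|\beta_a\rangle\langle\beta_a|\otimes U_{y,a},\qquad
\mathcal N_U(\rho)=\frac1k\sum_y|y\rangle\langle y|\otimes\operatorname{tr}_{2,3}\big[W_y\rho W_y^\dagger\big].\tag{3}$$

This channel applies one of $k$ unitaries at random, announces the label $y$, and keeps one qubit.

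**Theorem 2.** *Every channel (3) has $Q_E=1$. Over any compound of such channels, an informed receiver obtains $n$ qubits from $n$ uses without error.*

*For every $\eta\in(0,1]$ there are $k$ and $\beta>0$ such that, for all $d$ and $1\le N\le2^{\beta d^2}$, some compound of $N$ channels (3) satisfies, for all $n$,*

$$\big(n-\tfrac12\log N\big)_+-O(1)\le q_U\le q_{IS,F}\le\big(n-\tfrac12\log N\big)_++\eta\min\{n,\log N\}+O(1).$$

*If $n\ge\log N$, the same compound has*

$$q_{IS}=n-\tfrac12\log N+O(1).$$

*The $O(1)$ terms are bounded in terms of $\delta$ alone.*

For $1\ll n\le\frac12\log N$, the informed sender's rate is thus at most about $\eta$. For $n\ge\log N$ and without feedback, her knowledge is worth only $O(1)$ qubits in total.

*c) Free limit.* We now ask what an informed sender can do when she has no time to describe the channel. Let $\mathbb F$ be the free group on $r$ generators. A *polynomial channel* is a linear map $\mathcal L(B)\to M_m\otimes\mathbb C[\mathbb F]$ that becomes unital and completely positive whenever unitaries are substituted for the generators.

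Substituting $U\in\mathrm U(d)^r$ gives the adjoint of a channel $\mathcal N_U$ with input $\mathbb C^m\otimes\mathbb C^d$. Substituting the left regular representation gives the adjoint of a channel $\mathcal N_\infty$ with input $\mathbb C^m\otimes\ell^2(\mathbb F)$. We put $Q_E(\mathcal N_\infty)=\frac12\sup I(R:B)$, over inputs supported on finitely many group elements.

Write $U_g$ for the word $g$ evaluated at $U$. We call measurable sets $\mathcal U_d\subseteq\mathrm U(d)^r$ *typical* if they have Haar measure at least $\frac12$ and

$$\sup_{U\in\mathcal U_d}\tfrac1d|\operatorname{tr}U_g|\to0\qquad\text{for each }g\ne e.$$

Such sets exist by asymptotic freeness [18].

**Theorem 3.** *Fix a polynomial channel and typical sets $\mathcal U_d$, and let $\Pi_d=\{\mathcal N_U\}_{U\in\mathcal U_d}$. If $d,n\to\infty$ with $n=o(d/\log^2d)$, then for every $\delta\in(0,1)$,*

$$\lim\frac{q_{IS}(\Pi_d,n,\delta)}n=\lim\frac{q_{IS,F}(\Pi_d,n,\delta)}n=Q_E(\mathcal N_\infty).$$

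The family (3) is a polynomial channel with $m=4$ and $r=4k$, and its limit can be evaluated. Let $h$ denote the binary entropy.

**Theorem 4.** *For the family (3) with $k\ge2$,*

$$Q_E(\mathcal N_\infty)=\frac12\Big(h\big(\tfrac1k\big)+\frac{\log3}k\Big).$$

This is about $0.896$ for $k=2$, and it tends to zero as $k$ grows. The same compounds have informed-sender rate $1$ for $n\gg d^2$, by Theorem 1.

*d) Classical communication.* Teleportation and superdense coding convert between entanglement transmission codes and codes for $M=M_0^2$ classical messages with average success probability $1-\delta$ [19]. The conversion does not involve $i$ and also applies with feedback. All our proofs use classical codes.

## III. Notation

Logarithms are binary, $\tau$ is the maximally mixed state, a bar denotes entrywise conjugation, and negative powers are taken on supports. We fix a Hermitian orthonormal basis $\{e_l\}$ of $\mathcal L(B)$. A *test* is an operator $0\le T\le1$. We use that $\omega_{RB}\le d_B\,\omega_R\otimes1$ for $\omega\ge0$, and that $I(R:B)$ has a modulus of continuity depending only on $d_B$ [20].

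### A. Divergences

Let $D=D_1$ be the relative entropy. For $\alpha>1$, let

$$D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}(\sigma^\gamma\rho\,\sigma^\gamma)^\alpha,\qquad\gamma=\frac{1-\alpha}{2\alpha}.$$

These divergences obey data processing, increase with $\alpha$, and are at most $\kappa$ if $\rho\le2^\kappa\sigma$ [21]. For a test $T$, data processing gives

$$\operatorname{tr}T\rho\le\frac{D(\rho\|\sigma)+1}{-\log\operatorname{tr}T\sigma},\qquad
\operatorname{tr}T\rho\le\big(2^{D_\alpha(\rho\|\sigma)}\operatorname{tr}T\sigma\big)^{\frac{\alpha-1}\alpha}.\tag{4}$$

Suppose $M$ states $\rho^m$ can be identified with average probability at least $1-\delta$. Averaging the second inequality over $m$ and using concavity gives, for any state $\sigma$,

$$\log M\le\max_mD_\alpha(\rho^m\|\sigma)+\frac\alpha{\alpha-1}\log\frac1{1-\delta}.\tag{5}$$

The following estimates are proved in the Appendix.

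**Lemma 5.** *Let $\rho,\sigma$ be states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.*

(a) *If $\rho\le2^\kappa\sigma$ and $1<\alpha\le2$, then $D_\alpha(\rho\|\sigma)\le D(\rho\|\sigma)+(\alpha-1)(2^\kappa+1)\log e$.*

(b) *If $\rho\ge(1-\theta)\sigma$ with $0\le\theta<1$, then $D(\rho\|\sigma)\le\dfrac{2^{D_2(\rho\|\sigma)}-1}{2(1-\theta)}\log e$.*

### B. Tuples of unitaries

We need two known results. The second is stated for a fixed accuracy.

**Proposition 6** ([16, Theorem 1.3]). *For every $\lambda\in(0,1)$ there are $\ell$ and $\beta>0$ such that, for every $d$, there are at least $2^{\beta d^2}$ tuples $V^i\in\mathrm U(d)^\ell$ with*

$$\Big\|\frac1\ell\sum_{s=1}^\ell V_s^i\otimes\overline{V_s^j}\Big\|\le\lambda\qquad(i\ne j).$$

**Proposition 7** ([17, Theorem 1.5]). *Fix $r$, a degree bound, and $\varepsilon\in(0,1]$. There is $c>0$ such that the following holds for all large $d$. Let $f$ be a polynomial within the degree bound in $r$ unitaries and their adjoints, with matrix coefficients of dimension at most $e^{cd/\log^2d}$. Let $f_\infty$ be its value in the regular representation. Then Haar random $U\in\mathrm U(d)^r$ satisfy*

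$$\Pr\big[\|f(U)\|>(1+\varepsilon)\|f_\infty\|\big]\le e^{-cd/\log^2d}.$$

## IV. One-shot bounds

### A. Coding theorem

We use position-based decoding [10] in the following form.

**Lemma 8.** *Let $\rho^1,\dots,\rho^J$ be states on $RA$ and $T^1,\dots,T^J$ tests on $RB$. Suppose each channel $\mathcal N$ of a compound has a label $j$ with*

$$\operatorname{tr}T^j\mathcal N(\rho^j)\ge1-\varepsilon_1,\qquad
\operatorname{tr}T^l\big(\rho_R^l\otimes\mathcal N(\rho_A^j)\big)\le\varepsilon_2\quad\text{for all }l.$$

*Then an informed sender can send $M$ messages with error at most $2\varepsilon_1+4MJ\varepsilon_2$. If $J=1$, she need not be informed.*

*Proof.* Share one copy of $\rho^l$ for each pair $(m,l)$. To send $m$, input the $A$ part of copy $(m,j)$. The receiver applies the square-root measurement built from the $MJ$ tests, each acting on $B$ and his part of the corresponding copy. Every unused copy is independent of $B$, so the Hayashi–Nagaoka inequality [22] gives the bound. ∎

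### B. Reduction to one channel use

Consider a finite compound with a prior $\mu$. Fix a state $\sigma_B>0$ and a number $\kappa$ such that

$$\mathcal N^i(\omega_{RA})\le2^\kappa\,\omega_R\otimes\sigma_B\qquad\text{for all }i\text{ and all }\omega\ge0.\tag{6}$$

One can always take $2^\kappa=d_B\|\sigma_B^{-1}\|$.

An *ensemble* is a state $\nu_{IRA}=\sum_i|i\rangle\langle i|\otimes\nu^i_{RA}$, with $R$ of any finite dimension. Its output is $\nu_{RB}=\sum_i\mathcal N^i(\nu^i_{RA})$. We do not require $\nu_I=\mu$. Define

$$F_\alpha(c)=\sup\big\{D_\alpha(\nu_{RB}\|\nu_R\otimes\sigma_B):\ D_\alpha(\nu_{IR}\|\mu\otimes\nu_R)\le c\big\}.$$

This measures how strongly a receiver with $c$ bits of information about the index can be correlated with the output.

**Lemma 9.** *Every code for $M$ messages with an informed sender and feedback satisfies, for $\alpha>1$,*

$$\log M\le\sum_{t=0}^{n-1}F_\alpha(\kappa t)+\frac\alpha{\alpha-1}\log\frac1{1-\delta}.\tag{7}$$

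*In particular, with a constant depending only on $\kappa$ and $\delta$,*

$$\log M\le nF_1(\kappa n)+O(\sqrt n).\tag{8}$$

*Proof.* Fix the message. Let $\rho^i_t$ be the state of everything the receiver holds after $t$ rounds, and let $\rho_t=\sum_i\mu_i\rho_t^i$. Let $\varsigma_t$ be the state he would hold if every channel output were replaced by a fresh copy of $\sigma_B$. This state depends on neither the index nor the message.

The receiver's processing, including handing over the feedback, is the same channel in both situations. So (6) gives $\rho_t^i\le2^{\kappa t}\varsigma_t$ by induction.

Let $\rho^i_{RA}$ be the extension of $\rho_t^i$ to the next channel input. Following [14], put

$$G=\varsigma_t^\gamma\rho_t\varsigma_t^\gamma,\qquad z=\operatorname{tr}G^\alpha,\qquad K=z^{-1/2}G^{(\alpha-1)/2}\varsigma_t^\gamma,\qquad\nu^i_{RA}=\mu_iK\rho^i_{RA}K^\dagger.$$

Then $\nu_R=G^\alpha/z$, so $\nu$ is an ensemble. Moreover $\nu_R^\gamma K=z^{-1/(2\alpha)}G^0\varsigma_t^\gamma$, where $G^0$ is the support projector of $G$. For every extension $\rho_{RX}$ of $\rho_t$, this projector acts trivially on $\varsigma_t^\gamma\rho_{RX}\varsigma_t^\gamma$. Hence, for every state $\pi_X$,

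$$D_\alpha(\rho_{RX}\|\varsigma_t\otimes\pi_X)=D_\alpha(\rho_t\|\varsigma_t)+D_\alpha(K\rho_{RX}K^\dagger\|\nu_R\otimes\pi_X).\tag{9}$$

We use (9) twice, with the same $K$. First take $X=I$ and $\pi=\mu$. The left side is at most $\kappa t$, so $D_\alpha(\nu_{IR}\|\mu\otimes\nu_R)\le\kappa t$.

Next take $X=B$, $\pi=\sigma_B$ and $\rho_{RB}=\sum_i\mu_i\mathcal N^i(\rho^i_{RA})$. Since $K$ acts only on $R$, we have $K\rho_{RB}K^\dagger=\nu_{RB}$. Data processing gives

$$D_\alpha(\rho_{t+1}\|\varsigma_{t+1})\le D_\alpha(\rho_t\|\varsigma_t)+F_\alpha(\kappa t).$$

As $\rho_0=\varsigma_0$, summing and applying (5) proves (7).

Lemma 5(a) and $D\le D_\alpha$ give $F_\alpha(c)\le F_1(c)+(\alpha-1)(2^\kappa+1)\log e$. Choosing $\alpha=1+n^{-1/2}$ proves (8). ∎

### C. Overlaps

For two channels define

$$O(\mathcal N,\mathcal M)=d_B\sum_l\mathcal N^\dagger(e_l)\otimes\overline{\mathcal M^\dagger(e_l)},\qquad\Gamma(\mathcal N,\mathcal M)=\|O(\mathcal N,\mathcal M)\|.$$

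We have $\sum_le_l\otimes\bar e_l=|\Omega\rangle\langle\Omega|$ for the unnormalized maximally entangled vector $\Omega$. So $O\ge0$ by complete positivity. The overlap $\Gamma$ is multiplicative under tensor products.

**Lemma 10.** *Suppose $N$ channels satisfy $\Gamma(\mathcal N^i,\mathcal N^i)\le a$ and $\Gamma(\mathcal N^i,\mathcal N^j)\le b\le a$ for $i\ne j$. Then every ensemble satisfies*

$$2^{D_2(\nu_{RB}\|\nu_R\otimes\tau_B)}\le b+(a-b)p,\qquad p:=\frac1N2^{D_2(\nu_{IR}\|\tau_I\otimes\nu_R)}.$$

*Here $p\le1$ and $p\log N\le D(\nu_{IR}\|\tau_I\otimes\nu_R)+1$.*

*Proof.* Put $\tilde\nu^i=\nu_R^{-1/4}\nu^i_{RA}\nu_R^{-1/4}$, and define positive operators on $A\otimes A$ by

$$\omega^{ij}=\langle\Omega_{RR}|\,\tilde\nu^i\otimes\overline{\tilde\nu^j}\,|\Omega_{RR}\rangle.$$

For Hermitian $X,Y$ on $R$ we have $\langle\Omega|X\otimes\bar Y|\Omega\rangle=\operatorname{tr}XY$. Hence the numbers $p_{ij}=\operatorname{tr}\omega^{ij}=\operatorname{tr}\tilde\nu_R^i\tilde\nu_R^j$ form a probability distribution with $\sum_ip_{ii}=p$. Expanding in the basis $e_l$ gives

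$$2^{D_2(\nu_{RB}\|\nu_R\otimes\tau_B)}=d_B\sum_{i,j}\operatorname{tr}\mathcal N^i(\tilde\nu^i)\,\mathcal N^j(\tilde\nu^j)=\sum_{i,j}\operatorname{tr}\omega^{ij}O(\mathcal N^i,\mathcal N^j)\le ap+b(1-p).$$

Finally, the test $\sum_i|i\rangle\langle i|\otimes\nu_R^{-1/2}\nu_R^i\nu_R^{-1/2}$ accepts $\nu_{IR}$ with probability $p$ and $\tau_I\otimes\nu_R$ with probability $1/N$. Apply (4). ∎

The operators $\omega^{ij}$ describe a receiver who rebuilds the index and the input with the pretty good recovery map [15]. To exceed the value $b$, he has to rebuild the correct index.

## V. Blocklength threshold

### A. Achievability

*Proof of Theorem 1(a).* Write $Q=Q_{E,IS}(\Pi)$, $d_{AB}=d_Ad_B$ and $\varepsilon=\Delta/7$. We may assume $Q>\Delta$. Let $R\cong A$.

By continuity [20] and a volumetric net, there are pure states $\rho^1,\dots,\rho^J$ on $RA$, with $\log J\le C'(\Delta)d_{AB}^2$, such that each channel has $I(R:B)\ge2Q-\varepsilon$ on one of them.

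For $X\in\{R,B,RB\}$, write the Schur–Weyl decomposition as $X^{\otimes n}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal S_\lambda$, where $\mathcal S_\lambda$ carries the symmetric group. Let $L_X$ equal $\log\dim\mathcal S_\lambda$ on the summand $\lambda$. The operators $L_R,L_B,L_{RB}$ commute, because $L_R$ and $L_B$ commute with simultaneous permutations. Every state $\omega_X$ satisfies $\omega_X^{\otimes n}\le2^{-L_X}$, and

$$\operatorname{tr}2^{-L_X}\le\sum_\lambda(\dim\mathcal V_\lambda)^2=\binom{n+d_X^2-1}n\le g:=\big(e(1+n/d_{AB}^2)\big)^{d_{AB}^2}.$$

Measure $L_X$ together with the commuting observable $K_X=-\log\omega_X^{\otimes n}$ in the state $\omega_X^{\otimes n}$. Then $K_X\ge L_X$, and $\Pr[K_X-L_X>n\varepsilon]\le g2^{-n\varepsilon}$. The mean of $K_X$ is $nH(X)$, and its variance is at most $2nd_{AB}$, because $x\log^2x\le2$ on $[0,1]$. Thus

$$\Pr\big[|L_X-nH(X)|>2n\varepsilon\big]\le g2^{-n\varepsilon}+\frac{2d_{AB}}{n\varepsilon^2}=:\varepsilon'.$$

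Let $T$ project onto $L_R+L_B-L_{RB}\ge n(2Q-\Delta)$. It accepts the $n$-fold power of any state with $I(R:B)\ge2Q-\varepsilon$ with probability at least $1-3\varepsilon'$. For arbitrary states $\omega_R$ and $\omega'_B$,

$$\operatorname{tr}T(\omega_R\otimes\omega'_B)^{\otimes n}\le\operatorname{tr}T2^{-L_R-L_B}\le g\,2^{-n(2Q-\Delta)}.$$

Apply Lemma 8 to the $n$-fold channels and states, with $M=\lceil2^{n(Q-\Delta)}\rceil^2$. The error is at most $6\varepsilon'+16Jg2^{-n\Delta}$. This is below $\delta$ once $n/d_{AB}^2$ exceeds a constant $C(\Delta,\delta)$, which proves (2).

For a classical-quantum channel, $2Q_E$ is the Holevo capacity. By Carathéodory's theorem it is attained on at most $d_B^2$ letters. The informed sender restricts each channel to those letters, and (2) applies with input dimension at most $d_B^2$. ∎

### B. Converse

To work with a qubit output, we first encode Pisier's tuples into three observables.

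**Lemma 11.** *There are absolute constants $m,\beta,\varepsilon_0>0$, with $\varepsilon_0\le1$, such that for every $d$ there are at least $2^{\beta d^2}$ triples $Z^i$ of traceless Hermitian unitaries on $\mathbb C^{md}$ with*

$$\frac13\sum_{a=1}^3Z_a^i\otimes\overline{Z_a^j}\le1-\varepsilon_0\qquad(i\ne j).$$

The proof is in the Appendix.

*Proof of Theorem 1(b).* Let $\sigma_1,\sigma_2,\sigma_3$ be the traceless Pauli matrices. For $0<x<\frac13$ and the $N$ triples of Lemma 11, define

$$\mathcal N^i(\rho)=\frac12\Big(\operatorname{tr}[\rho]\,1+x\sum_a\operatorname{tr}[\rho Z^i_a]\,\sigma_a\Big).$$

This is a channel: it picks $a$ uniformly, measures $Z_a^i$, and prepares $(1\pm3x\sigma_a)/2$.

We first bound the capacity from below. The Choi state is $(1+xH)\tau_{RB}$, where $H=\sum_a(Z_a^i)^T\otimes\sigma_a$, and its marginals are maximally mixed. We have $\operatorname{tr}\tau H=0$, $\operatorname{tr}\tau H^2=3$ and $\|H\|\le3$. For $|u|\le3x$, Taylor's theorem gives $(1+u)\ln(1+u)\ge u+\frac{u^2}{2(1+3x)}$. Therefore

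$$2Q_{E,IS}\ge\frac{3x^2\log e}2\cdot\frac1{1+3x}.\tag{10}$$

Next we bound what a short code can do. We have $O(\mathcal N^i,\mathcal N^j)=1+x^2\sum_aZ_a^i\otimes\overline{Z_a^j}$. So Lemma 10 applies with $a=1+3x^2$ and $b=1+3x^2(1-\varepsilon_0)$.

Take $\mu$ uniform, $\sigma_B=\tau_B$, $\kappa=2$ and $n=\lfloor\frac18\log N\rfloor$. For large $d$, every ensemble admissible for $F_1(2n)$ has $p\le(2n+1)/\log N\le\frac12$. Also $\nu_{RB}\ge(1-3x)\,\nu_R\otimes\tau_B$, by the measure-and-prepare form. Lemma 5(b) gives

$$F_1(2n)\le\frac{3x^2\log e}2\cdot\frac{1-\varepsilon_0/2}{1-3x}.\tag{11}$$

Fix $x$ so small that the right side of (10) exceeds that of (11), and call the difference $4\Delta_0$. By (8),

$$q_{IS,F}\le n(Q_{E,IS}-2\Delta_0)+O(\sqrt n).$$

This proves the claim for $d_A=md$ and $d_B=2$.

In general, take $d=\lfloor d_A/m\rfloor$, precompose with a fixed channel onto an $md$-dimensional subspace that acts as the identity there, and embed the output qubit in $B$. Neither step changes the achievable codes. ∎

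## VI. Finite compounds

We prove Theorem 2. Define phases $\epsilon_{c,a}$ by $P_cP_a=\epsilon_{c,a}P_{a+c}$. For the channels (3), $\mathcal N_U^\dagger(|y\rangle\langle y|\otimes P_c)=X_{y,c}/k$, where

$$X_{y,c}=W_y^\dagger(P_c\otimes1\otimes1)W_y=\sum_a\epsilon_{c,a}|\beta_{a+c}\rangle\langle\beta_a|\otimes U_{y,a+c}^\dagger U_{y,a}.\tag{12}$$

Operators that are off-diagonal in $y$ are mapped to zero. Since $y$ is uniform and independent of the input, (6) holds with $\sigma_B=\tau_B$ and $\kappa=2$. In particular, $Q_E\le1$.

### A. Achievability

Suppose the receiver is informed, and let the parties share $\Phi^+_{AR}$. To send $m\in\mathbb F_2^2$, the sender applies $S_m=P_m\otimes\bar P_m\otimes1$. This operator is diagonal in the Bell basis, so it commutes with every $W_y$. On seeing $y$, the receiver applies $\overline{W_y}$ to $R$. Since

$$(W_yS_m\otimes\overline{W_y})|\Phi^+\rangle=(S_m\otimes1)|\Phi^+\rangle,$$

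the output qubit and its partner in $R$ are in the state $|\beta_m\rangle$. Each use therefore carries two bits, or one qubit, without error. This also shows $Q_E=1$.

Now suppose neither party is informed. The Choi state of $\mathcal N_U$ has rank $2kd$ in a space of dimension $8kd$, and its marginals are maximally mixed. Let $T$ project onto the span of the supports of the $N$ Choi states of the $n$-fold channels. Lemma 8 applies with $J=1$, $\varepsilon_1=0$ and $\varepsilon_2=N4^{-n}$. Hence

$$q_U\ge n-\tfrac12\log N-\tfrac12\log\tfrac1\delta-2,$$

and trivially $q_U\ge0$.

### B. Converse

Take $N$ tuples from Proposition 6 with $3\lambda^2=\eta$. Let $y=(s_a,\zeta_a)_{a\in\mathbb F_2^2}$, where $s_a\in\{1,\dots,\ell\}$ and $\zeta_a$ is a cube root of unity. Thus $k=(3\ell)^4$. Set $U^i_{y,a}=\zeta_aV^i_{s_a}$. Then

$$O(\mathcal N^i,\mathcal N^j)=1+\sum_{c\ne0}\mathbb E_y\,X^i_{y,c}\otimes\overline{X^j_{y,c}},$$

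so all overlaps are at most $4$.

For $i\ne j$, expand both factors using (12), with summation indices $a$ and $a'$. The phase $\bar\zeta_{a+c}\zeta_a\zeta_{a'+c}\bar\zeta_{a'}$ has mean zero unless $a=a'$. Since $s_a$ and $s_{a+c}$ are independent, the term indexed by $c$ is then a partial isometry tensored with $Y^\dagger Y$, where $Y=\frac1\ell\sum_sV_s^i\otimes\overline{V_s^j}$. Therefore

$$\Gamma(\mathcal N^i,\mathcal N^j)\le1+3\lambda^2=1+\eta.$$

*Without feedback.* Fix a message and apply Lemma 10 to the $n$-fold channels, with a uniform index and with $R$ the receiver's share of the entanglement. Its state depends on neither the index nor the message, so $p=1/N$. By (5) with $\alpha=2$,

$$M(1-\delta)^2\le\frac{4^n}N+(1+\eta)^n.$$

For $n\ge\log N$, the second term is at most the first. This proves the formula for $q_{IS}$.

*With feedback.* For a uniform prior, Lemma 10 gives

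$$2^{F_2(2t)}\le\min\{4,\ 1+\eta+3\cdot4^t/N\}.$$

Let $t_0=\lceil\frac12\log N\rceil$. Then $t_0\le\log N$ and $\sum_{t<t_0}3\cdot4^t/N<4$. By (7),

$$M(1-\delta)^2\le e^4\,(1+\eta)^{\min\{n,t_0\}}\,4^{(n-t_0)_+}.$$

Taking half the logarithm completes the proof of Theorem 2. ∎

## VII. Free limit

The first two subsections prove Theorem 3, and the third proves Theorem 4. Write $Q_\infty=Q_E(\mathcal N_\infty)$.

### A. Achievability

Fix $\eta>0$. Choose a unit vector $\omega=\sum_g\omega_g\otimes|g\rangle$, with finitely many nonzero $\omega_g\in R\otimes\mathbb C^m$, on which $\mathcal N_\infty$ has $I(R:B)\ge2Q_\infty-\eta$. For $U\in\mathcal U_d$ and a unit vector $v\in\mathbb C^d$, put

$$\omega_{U,v}=\sum_g\omega_g\otimes U_gv.$$

The matrix entries of the output of $\mathcal N_U$ on $\omega_{U,v}$ are fixed linear combinations of finitely many numbers $\langle v|U_g|v\rangle$. Replacing these numbers by $\delta_{g,e}$ gives the output of $\mathcal N_\infty$ on $\omega$. For uniformly random $v$ and $g\ne e$,

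$$\mathbb E\,|\langle v|U_g|v\rangle|^2=\frac{|\operatorname{tr}U_g|^2+d}{d(d+1)}\to0$$

uniformly on $\mathcal U_d$. So for large $d$, every $U\in\mathcal U_d$ admits a $v$ for which the normalized input gives $I(R:B)\ge2Q_\infty-2\eta$.

This input has Schmidt rank at most $d_R$, which does not depend on $d$. The informed sender restricts each channel to a $d_R$-dimensional subspace containing its support. The resulting compound has fixed dimensions and capacity at least $Q_\infty-\eta$. Theorem 1(a) gives $\liminf q_{IS}/n\ge Q_\infty-2\eta$. ∎

### B. Converse

For a state $\sigma_B>0$, let

$$C_\sigma=\sup_\omega D\big(\mathcal N_\infty(\omega)\,\big\|\,\omega_R\otimes\sigma_B\big),$$

over finitely supported inputs. By data processing, pure inputs suffice. For these the divergence equals $H(B|E)-\operatorname{tr}\mathcal N_\infty(\omega_A)\log\sigma_B$, where $E$ is the environment. It is therefore concave in $\omega_A$ and convex in $\sigma_B$. It also equals $I(R:B)+D(\mathcal N_\infty(\omega_A)\|\sigma_B)$.

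The minimax theorem [23], applied on the compact set of states $\sigma_B\ge\theta\tau_B$, gives a state with $C_\sigma\le2Q_\infty-\log(1-\theta)$. Hence

$$\inf_{\sigma_B>0}C_\sigma\le2Q_\infty.\tag{13}$$

Partition $\mathcal U_d$ into finitely many measurable cells of operator-norm diameter at most $1/d$, and discard the null cells. Choose a point $U^i$ in each cell, and let $\mu_i$ be the Haar measure of the cell conditioned on $\mathcal U_d$. Any code for $\Pi_d$ works on this finite compound. By (8) and (13), the converse follows from the next lemma.

**Lemma 12.** *Fix $\sigma_B>0$. If $c_d=o(d/\log^2d)$, these finite compounds and priors satisfy $\limsup_dF_1(c_d)\le C_\sigma$.*

*Proof.* Fix $0<\eta<\frac12$ and $2^\kappa=d_B\|\sigma_B^{-1}\|$. Let $\nu$ be an admissible ensemble, and restrict $R$ to the support of $\nu_R$. All estimates below are uniform in $\nu$ and $d_R$.

*Step 1: replace the divergence by a bounded observable.* Put

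$$\nu'=(1-\eta)\nu_{RB}+\eta\,\nu_R\otimes\sigma_B,\qquad S=\log\nu'-\log(\eta\,\nu_R\otimes\sigma_B).$$

Operator monotonicity of the logarithm gives $0\le S\le b:=\kappa+\log\frac1\eta$. For every state $\omega_{RB}$,

$$\operatorname{tr}\omega S=\log\tfrac1\eta+D(\omega\|\omega_R\otimes\sigma_B)-\big[D(\omega\|\nu')-D(\omega_R\|\nu_R)\big].\tag{14}$$

The bracket is nonnegative, because $\nu'_R=\nu_R$. For $\omega=\nu_{RB}$ it is at most $-\log(1-\eta)$.

Write $S=\sum_lS_l\otimes e_l$ and $H_U=\sum_lS_l\otimes\mathcal N_U^\dagger(e_l)$. Then $0\le H_U\le b$. Applying (14) to outputs of $\mathcal N_\infty$ gives

$$0\le H_\infty\le a:=C_\sigma+\log\tfrac1\eta.$$

*Step 2: reduce the dimension of the coefficients.* The dimension of $R$ is unrestricted, but a moment of order $p$ involves only a small part of it. Let $\xi\in R\otimes R'$ purify $\nu_R$. Let $\mathcal K$ be the span of the vectors $S_{l_1}\cdots S_{l_j}\xi$ with $0\le j\le p$. Then $\dim\mathcal K\le(d_B^2+1)^p$.

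Let $\tilde H_U$ be the compression of $H_U\otimes1_{R'}$ to $\mathcal K\otimes A$. The $p$-th powers of the two operators agree on $\xi\otimes A$, so

$$\operatorname{tr}(\nu_R\otimes\tau_A)H_U^p\le\|\tilde H_U\|^p.$$

The operator $\tilde H_U$ is a polynomial in $U$ of bounded degree. Its coefficients have dimension $m\dim\mathcal K$ and uniformly bounded norm, and $\|\tilde H_\infty\|\le a$.

Let $c$ be the constant of Proposition 7 for $\varepsilon=\eta/a$. Choose $p=\lfloor c'd/\log^2d\rfloor$, with $c'>0$ so small that $m(d_B^2+1)^p$ and $b^p$ are at most $e^{cd/\log^2d}$ for large $d$. Moving $U$ within a cell changes $\tilde H_U$ by $O(1/d)$ in norm. Thus, for large $d$,

$$\mu\big\{i:\|\tilde H_{U^i}\|>a+2\eta\big\}\le2e^{-cd/\log^2d}.$$

Put $H=\sum_i|i\rangle\langle i|\otimes H_{U^i}$ and $\pi=\mu\otimes\nu_R\otimes\tau_A$. Since $a\ge1$, we obtain

$$\operatorname{tr}\pi H^p\le(a+2\eta)^p+2\le3(a+2\eta)^p.$$

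*Step 3: change the state.* Let $T$ project onto $H>a+3\eta$. Markov's inequality gives $\operatorname{tr}T\pi\le2^{-\Omega(p)}$. On the other hand,

$$D(\nu_{IRA}\|\pi)=D(\nu_{IR}\|\mu\otimes\nu_R)+\log d_A-H(A|IR)_\nu\le c_d+2\log(md)=o(p).$$

By (4), $\operatorname{tr}T\nu=o(1)$. Hence

$$\operatorname{tr}\nu_{RB}S=\operatorname{tr}\nu_{IRA}H\le a+3\eta+o(1).$$

Now (14) gives $D(\nu_{RB}\|\nu_R\otimes\sigma_B)\le C_\sigma+3\eta-\log(1-\eta)+o(1)$. Letting $\eta\to0$ proves the lemma, and with it Theorem 3. ∎

### C. Evaluation

*Proof of Theorem 4.* Denote the free generators by $u_{y,a}$, and call the basis vectors $|\beta_a\rangle\otimes|g\rangle$ *points* $(a,g)$. By (12), up to a phase, $X_{y,c}$ maps

$$(a,g)\mapsto(a+c,\ u_{y,a+c}^{-1}u_{y,a}\,g).$$

For each $y$, the orbits have four points, and we call them $y$-*blocks*. Every point lies in exactly one $y$-block for each $y$.

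The incidence graph of points and blocks is a forest. Indeed, a cycle would write the identity as a product of factors $u_{y,a'}^{-1}u_{y,a}$ with $a\ne a'$ and with consecutive labels $y$ distinct. Such a product is a nonempty reduced word.

Consider a purified input with finitely supported marginal $\rho$. Let $\rho_y=\frac14\sum_cX_{y,c}\rho X_{y,c}$. The entropy of $\rho_y$ is one plus the entropy of the system discarded in branch $y$. Hence

$$I(R:B)\le\log d_B-H(B|R)=2-\mathbb E_y\big[H(\rho_y)-H(\rho)\big].$$

The bracket is the Holevo information of the four states $X_{y,c}\rho X_{y,c}$. Let $x$ be a random point distributed according to the diagonal of $\rho$. Measuring the four states in the basis of points yields the mutual information $2-H(x\mid y\text{-block of }x)$. The Holevo bound therefore gives

$$I(R:B)\le H(x\mid\mathsf b),\tag{15}$$

where $\mathsf b$ is a uniformly random block through $x$. For diagonal $\rho$, the four states are diagonal and the output is maximally mixed, so (15) is an equality.

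Root each tree at a point. Every block then has one parent and three children, and every point is a child in at most one of its $k$ blocks. So the probability $\theta$ that $x$ is a child in $\mathsf b$ is at most $1/k$. Fano's inequality gives

$$H(x\mid\mathsf b)\le h(\theta)+\theta\log3\le h\big(\tfrac1k\big)+\frac{\log3}k,$$

because the middle expression increases on $[0,\frac34]$.

For the reverse inequality, choose one tree and a diagonal $\rho$ with mass $1/L$ on each of the generations $1,\dots,L$, uniform within each generation. Each of these generations is $3(k-1)$ times smaller than the next. With probability $1-2/L$, the point $x$ lies in one of the generations $2,\dots,L-1$. Every block through such a point has conditional distribution

$$\Big(1-\frac1k,\ \frac1{3k},\ \frac1{3k},\ \frac1{3k}\Big),$$

whose entropy is $h(1/k)+(\log3)/k$. Let $L\to\infty$. ∎

## VIII. Conclusion

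The entanglement-assisted capacities of compound quantum channels have the same form as their classical counterparts, but the informed-sender formula sets in much later. A classical sender can ignore all but a few inputs. A quantum sender may have to tell the receiver essentially everything about the channel before he can use his half of the entanglement. In the range of Theorem 3, she does exactly as well as the free limit of the channel allows.

Some questions are not answered here. We have not determined the rate of the typical compounds for blocklengths between $d/\log^2d$ and $d^2$; the restriction in Theorem 3 comes from Proposition 7. Theorem 1 settles the dependence of the threshold on $d_A$ for fixed $d_B$, but not its joint dependence on both dimensions. Finally, a measurement with two outcomes is a classical channel in a suitable basis, so it has no threshold in $d_A$, while a qubit output already has one. We do not know what happens for measurements with three outcomes.

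## Appendix: Proofs of technical lemmas

*Proof of Lemma 5.* Restrict to the support of $\sigma$, and let $\sigma=\sum_bs_b|f_b\rangle\langle f_b|$ be its spectral decomposition.

(a) Let $\rho=\sum_ar_a|v_a\rangle\langle v_a|$ be the spectral decomposition of $\rho$. Let $X$ take the value $\ln(r_a/s_b)$ with probability $r_a|\langle v_a|f_b\rangle|^2$. Then

$$\mathbb EX=D(\rho\|\sigma)\ln2,\qquad\mathbb Ee^{-X}\le1,\qquad\mathbb Ee^X=\operatorname{tr}\rho^2\sigma^{-1}\le2^\kappa.$$

Put $t=\alpha-1$. The sandwiched divergence is at most the Petz divergence $t^{-1}\log\mathbb Ee^{tX}$ [21]. The claim follows from $e^{tx}\le1+tx+t^2e^{|x|}$ for $0\le t\le1$.

(b) Put $Y=\rho-\sigma$ and $\rho_t=\sigma+tY$, so that $\rho_t\ge(1-\theta)\sigma$ for $0\le t\le1$. The function $D(\rho_t\|\sigma)\ln2$ and its derivative vanish at $t=0$. Its second derivative is

$$g(\rho_t)=\int_0^\infty\operatorname{tr}\big[Y(\rho_t+x)^{-1}Y(\rho_t+x)^{-1}\big]\,dx.$$

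The function $g$ is decreasing in the operator order and homogeneous of degree $-1$. So $g(\rho_t)\le g(\sigma)/(1-\theta)$. The logarithmic mean dominates the geometric mean, so in the eigenbasis of $\sigma$,

$$g(\sigma)=\sum_{a,b}|Y_{ab}|^2\,\frac{\ln s_a-\ln s_b}{s_a-s_b}\le\sum_{a,b}\frac{|Y_{ab}|^2}{\sqrt{s_as_b}}=2^{D_2(\rho\|\sigma)}-1.$$

Taylor's theorem finishes the proof. ∎

*Proof of Lemma 11.* Take the tuples of Proposition 6 with $\lambda=\frac12$, and append $V_0=1$ to each. Fix distinct angles $\theta_0,\dots,\theta_\ell\in(0,\pi)$, and let $F$ be the Fourier matrix of order $\ell+1$. On $\mathbb C^2\otimes\mathbb C^{\ell+1}\otimes\mathbb C^d$, define

$$Z_1=\sigma_3\otimes1\otimes1,\qquad Z_2=\sum_s(\cos\theta_s\,\sigma_3+\sin\theta_s\,\sigma_1)\otimes|s\rangle\langle s|\otimes1,$$

$$Z_3=|0\rangle\langle1|\otimes W+|1\rangle\langle0|\otimes W^\dagger,\qquad W=\sum_sF|s\rangle\langle s|\otimes V_s.$$

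These are traceless Hermitian unitaries.

The anticommutator of $Z_1$ and $Z_2$ equals $2\cos\theta_s$ on block $s$. So polynomials in $Z_1,Z_2$ give every element of $M_2\otimes|s\rangle\langle s|\otimes1$. All entries of $F$ are nonzero, so multiplying $Z_3$ on both sides by such elements and summing gives the operators $E_{ts}=1\otimes|t\rangle\langle s|\otimes V_s$. Then

$$\hat V_s:=1\otimes1\otimes V_s=\sum_tE_{ts}E_{s0}E_{t0}^\dagger.$$

Thus $\hat V_s=f_s(Z_1,Z_2,Z_3)$ for polynomials $f_s$ that depend on neither $d$ nor the tuple.

Let $i\ne j$, and let $1-\varepsilon$ be the largest eigenvalue of $\frac13\sum_aZ_a^i\otimes\overline{Z_a^j}$. View a corresponding unit eigenvector as a matrix $T$ of Hilbert–Schmidt norm one. Then

$$\sum_a\|Z_a^iT-TZ_a^j\|_2^2=6\varepsilon.$$

Telescoping each monomial of $f_s$ gives $\|\hat V_s^iT-T\hat V_s^j\|_2\le C\sqrt\varepsilon$, with an absolute constant $C\ge1$. Hence

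$$1-C\sqrt\varepsilon\le\Big\|\frac1\ell\sum_{s=1}^\ell\hat V_s^i\,T\,(\hat V_s^j)^\dagger\Big\|_2\le\frac12.$$

So $\varepsilon\ge\varepsilon_0:=1/(4C^2)$, and the lemma holds with $m=2(\ell+1)$. ∎
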